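# A Short Proof of the DP-FedAvg Convergence Bound under Privacy Heterogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In differentially private federated learning, clients with different privacy budgets add different amounts of noise, so client selection trades bias against variance. Xu, Zhang and Huang quantified this trade-off with a last-iterate bound for DP-FedAvg on strongly convex objectives. Their proof couples two recursions, one of which tracks the minimizer of an auxiliary objective. We derive the bound from one descent inequality by completing a square and making a one-line induction. The argument covers their whole range of stepsizes and gives a smaller bound, with no auxiliary minimizer and no free parameter. We also state three conventions that the original proof uses implicitly, and show by example that each is needed.

## I. Introduction

In differentially private federated averaging (DP-FedAvg), each selected client clips its gradients and adds Gaussian noise. A server can reduce the noise by favoring clients with generous privacy budgets, but doing so biases the aggregated gradient. The main theorem of Xu, Zhang and Huang [1, Theorem 1] bounds the combined effect for smooth, strongly convex objectives and stepsizes $\beta/(\gamma+t)$.

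The difficult term in the analysis is the product of the bias and the gradient norm. The proof in [1] unrolls the recursion for the training loss first, and must then control this product at all earlier iterates. It does so by solving a second recursion, for the distance to the minimizer of a selection-weighted objective, and averaging the result over time. The two estimates are joined through a free parameter $\Gamma$ and a quadratic inequality. This raises a question:

- **Does the recursion for the training loss suffice by itself, with no loss in the constants?**

It does. After rescaling, the square root $y_t$ of the expected loss satisfies

$$y_t^2\le (y_{t-1}+\text{bias})^2+\text{variance}.$$

Biases therefore add linearly, and variances add under a square root.

**The contributions are these:**

- **A shorter proof.** The inequality above replaces the product estimates, the second recursion, the time average and the final quadratic inequality of [1]. No lemma of [1] or outside convergence result is invoked.
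- **A stronger bound.** The result implies [1, Theorem 1] for all $\Gamma>0$ at once.
- **Precise hypotheses.** The assumptions printed in [1] include strong convexity and globally bounded gradients, which cannot hold together. We never use that contradiction. We prove an estimate that needs no global gradient bound and specializes to the theorem when the bound is imposed.

Section II reviews earlier work, Section III fixes the model, Section IV states the results, and Section V concludes. The main proof is Appendix A.

## II. Related Work

Table I compares the closest arguments.

**Table I. Comparison of arguments.**

| Ref. | Setting | Biased gradients | Main device |
|---|---|---|---|
| [1] | DP-FedAvg, decreasing steps | Yes | Two coupled recursions |
| [4] | SGD, constant steps | Yes | Bias absorbed into the descent term |
| [5, Thm. 4] | SGD, decreasing steps | No | Rescaling by $t^2$ |
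| [6, Lem. 1] | Langevin sampling, constant steps | Yes | Square-plus-variance recursion |
| This paper | DP-FedAvg, decreasing steps | Yes | Rescaling and a completed square |

### A. Differentially Private Federated Learning

Client selection under unequal privacy budgets is also studied in [2], [3], with different models and bounds. For the bound considered here, we know of no earlier proof besides that of its authors. The model, the error measures and the descent step, including its three-part splitting of the bias, come from [1]. We reprove that step in Lemma 1. Our simplification concerns everything after it.

### B. Stochastic Gradient Methods with Bias

Ajalloeian and Stich [4] absorb the bias at the cost of half the descent term. Doing so here would multiply the asymptotic variance term by $1/(\kappa-1)$, where $\kappa=\beta C\mu/B_1$ in the notation below. This factor is unbounded on the range $\kappa>1$ allowed in [1].

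Our proof combines two known ideas. Rescaling the loss by the squared iteration count is used by Karimi, Nutini and Schmidt [5] for unbiased gradients. Recursions of the form $x_{k+1}^2\le((1-A)x_k+C)^2+B^2$ are used by Dalalyan and Karagulyan [6] to separate bias from variance. Our observation is that the first idea turns the DP-FedAvg recursion into the second form with $A=0$.

The conflict between strong convexity and bounded gradients is pointed out in [7]. Restricting an expectation to trajectories that stay in a good region is a standard device; see [8], [9].

## III. System Model

### A. Preliminaries

Client $k\in\{1,\dots,N\}$ holds a dataset $\mathcal M_k$. For a differentiable loss $\mathcal L$ and a model $w\in\mathbb R^D$, put

$$f_k(w)=\frac1{|\mathcal M_k|}\sum_{d\in\mathcal M_k}\mathcal L(w,d),\qquad p_k^{\rm u}=\frac{|\mathcal M_k|}{\sum_i|\mathcal M_i|},\qquad F=\sum_kp_k^{\rm u}f_k .$$

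We assume that $F^*=\inf F$ is finite. Unmarked norms are Euclidean, and $\operatorname{clip}(v)=v/\max\{1,\|v\|/C\}$ for a threshold $C>0$.

### B. Federated Learning with Differential Privacy

*1) Workflow and client selection.* There are $T^g$ rounds of $T^l$ local steps, and $T=T^gT^l$. Each round draws $M$ participants independently from a distribution $p^{\rm s}$ on the clients. They start from the global model. At step $t$, each participant averages the clipped gradients of a uniform minibatch, adds fresh Gaussian noise, and takes a step of size $\alpha_t$. The server averages their models at the end of the round.

Let $w_t$, $g_t$ and $n_t$ be the participants' averages of the local models, the clipped minibatch gradients and the noise vectors. Starting from a fixed $w_1$,

$$w_{t+1}=w_t-\alpha_t(g_t+n_t),\qquad \|g_t\|\le C, \tag{1}$$

and $w_{T+1}$ is the final global model. Recursion (1) is the one analyzed in the proofs of [1]. The pseudocode there shows an extra stepsize factor at the server, which those proofs omit, as do we.

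*2) Noise computation.* Client $k$ uses noise $\mathcal N(0,\sigma_k^2I)$ with $\sigma_k^2=V_kT_kT^lC^2$, where $T_k$ is its selection count. For a privacy budget $(\epsilon_k,\delta_k)$ and subsampling ratio $r_k$,

$$V_k=\frac{8\log(e+r_k\epsilon_k'/\delta_k)}{(|\mathcal M_k|r_k\epsilon_k')^2},\qquad \epsilon_k'=\log\Big(1+\frac{e^{\epsilon_k}-1}{r_k}\Big).$$

An infinite budget corresponds to $V_k=0$. Following the analysis in [1], we set $T_k$ equal to its mean $p_k^{\rm s}MT^g$. Corollary 1 treats the realized counts.

## IV. Convergence Analysis of DP-FedAvg

### A. Notations

For $d\in\mathcal M_k$, define

$$c_t(d)=\operatorname{clip}(\nabla\mathcal L(w_t,d)),\qquad q_t(d)=\frac{\max\{1,\|\nabla\mathcal L(w_t,d)\|/C\}}{\max\{1,\|\nabla F(w_t)\|/C\}},$$

$$h_{k,t}=\frac1{|\mathcal M_k|}\sum_{d\in\mathcal M_k}c_t(d),\qquad (\Delta_t)_k=\frac{p_k^{\rm u}}{|\mathcal M_k|}\sum_{d\in\mathcal M_k}|q_t(d)-1| .$$

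With $B_2$ as in Assumption 4 below, the two error measures are

$$G=\|p^{\rm s}-p^{\rm u}\|_1+\max_{t\le T}\|\Delta_t\|_1+\frac{B_2}{C},\qquad G^{\rm DP}=\sum_k(p_k^{\rm s})^2DV_k .$$

Our $G$ is the $G^{\rm select,clip}$ of [1]. It is used there as a deterministic constant, so the maximum is understood as an almost sure bound.

Two further quantities appear only in the statement of the original bound. The first is $G^{\rm b,clip}=\max_t\|\Delta^{\rm b}_t\|_1+B_2/C$, where $\Delta_t^{\rm b}$ is $\Delta_t$ with $p^{\rm s}$ in place of $p^{\rm u}$. The second is the minimizer $w^{\rm b,*}$ of $\sum_kp_k^{\rm s}f_k$.

We write $\mathbb E_t$ for expectation conditional on $w_1,\dots,w_t$.

### B. Assumptions

**Assumption 1 (Smoothness).** For all $k,v,w$,
$$f_k(w)\le f_k(v)+\nabla f_k(v)^\top(w-v)+\tfrac L2\|w-v\|^2 .$$

**Assumption 2 (Strong convexity).** For some $\mu>0$ and all $k,v,w$,
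$$f_k(w)\ge f_k(v)+\nabla f_k(v)^\top(w-v)+\tfrac\mu2\|w-v\|^2 .$$

**Assumption 3 (Bounded norm).** $\|\nabla f_k(w)\|\le B_1$ for all $k,w$.

**Assumption 4 (Bounded drift).** Almost surely, for all $t\le T$,
$$\Big\|\mathbb E_t[g_t]-\sum_kp_k^{\rm s}h_{k,t}\Big\|\le B_2 .$$

Assumption 4 only names a constant. It always holds with $B_2=2C$, and it holds with $B_2=0$ when $T^l=1$.

We adopt three conventions that the proof in [1] uses but its theorem statement does not list.

- **(C1)** $C\le B_1$. The descent inequality in [1, Appendix B] requires this. A smaller gradient bound can always be raised to $C$.
- **(C2)** $B_2$ bounds the drift of the clipped aggregate, as in Assumption 4. The assumption printed in [1] concerns unclipped, uniformly weighted gradients, but the proof of [1, Lemma 4] applies it in our form.
- **(C3)** The selection counts equal their means, as in the proof of [1, Lemma 3].

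Proposition 1 shows that none of them can be dropped.

### C. Main Result

*1) Strongly convex objective functions.* Given any constant $B_1\ge C$, let

$$I_t=\mathbf 1\{\|\nabla F(w_s)\|\le B_1\text{ for all }s\le\min(t,T)\}.$$

Under Assumption 3, every $I_t$ equals $1$. The indicator's only purpose is to keep the result meaningful without that assumption.

**Theorem 1.** *Let Assumptions 1, 2 and 4 hold. Take $\alpha_t=\beta/(\gamma+t)$ with $\beta\ge B_1/(C\mu)$ and $\gamma\ge0$, and put $a=\beta C\sqrt{L/2}$.*

*(a) The final model satisfies*

$$\sqrt{\mathbb E\big[I_T(F(w_{T+1})-F^*)\big]}\le\frac{aTG+\sqrt{\gamma^2(F(w_1)-F^*)+a^2T+a^2T^2G^{\rm DP}}}{\gamma+T}. \tag{2}$$

*(b) ([1, Theorem 1].) Suppose also that Assumption 3 holds, or merely that $I_T=1$ almost surely. Then for every $\Gamma>0$,*

$$\begin{aligned}\sqrt{\mathbb E[F(w_{T+1})-F^*]}\le{}&\frac Z{\sqrt{\gamma+T}}+\sqrt{18\Gamma\frac{\beta TL}{\gamma+T}\frac{B_1C}{\mu}G^{\rm b,clip}}\\&+\frac{aT}{\gamma+T}\Big[G+\sqrt{(1+1/\Gamma)G^2+(1+9\Gamma)G^{\rm DP}}\Big],\end{aligned} \tag{3}$$

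*where*

$$Z=\sqrt{\tfrac92L\Gamma\gamma\|w_1-w^{\rm b,*}\|^2+(1+9\Gamma)\frac{a^2T}{\gamma+T}+\gamma(F(w_1)-F^*)}.$$

Since $a=\sqrt{2L}\,\beta C/2$, the constants in (3) are exactly those of [1]. Appendix A contains the proof.

*2) Non-convex objective functions.* The companion result of [1] follows from the same descent inequality. We include it for completeness, and the argument in Appendix B is essentially the original one.

**Theorem 2 ([1, Theorem 2]).** *Under Assumptions 1, 3 and 4, the stepsize $\alpha_t=B_1/(C\sqrt T)$ gives*

$$\sqrt{\frac1T\sum_{t=1}^T\mathbb E\|\nabla F(w_t)\|^2}\le\frac{B_1}2\Big[G+\sqrt{G^2+2L\sqrt T\,G^{\rm DP}}\Big]+\sqrt{\frac{F(w_1)-F^*+LB_1^2/2}{\sqrt T}}. \tag{4}$$

### D. Insights and Corollaries

**Remark 1.** For fixed $G$ and $G^{\rm DP}$, the right side of (2) tends to $a(G+\sqrt{G^{\rm DP}})$ as $T\to\infty$. If the clipping and drift terms are set aside, as in the selection problem of [1], this is proportional to

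$$\|p^{\rm s}-p^{\rm u}\|_1+\Big(\sum_k(p^{\rm s}_k)^2DV_k\Big)^{1/2}.$$

Each term is a norm of an affine function of $p^{\rm s}$, so this selection criterion is convex.

**Corollary 1.** *If the noise is calibrated to the realized counts $T_k$, both theorems hold with $G^{\rm DP}$ replaced by*

$$\widehat G^{\rm DP}=G^{\rm DP}+\frac D{MT^g}\sum_kp_k^{\rm s}(1-p_k^{\rm s})V_k .$$

*Proof.* The proofs use the counts only through $\mathbb E\|n_t\|^2$. Given that one particular draw selects client $k$, the mean of $T_k$ is $1+(MT^g-1)p_k^{\rm s}$. Hence

$$\mathbb E\|n_t\|^2=\frac{DT^lC^2}{M}\sum_kp_k^{\rm s}V_k\big(1+(MT^g-1)p_k^{\rm s}\big)=TC^2\widehat G^{\rm DP}.\qquad\blacksquare$$

**Proposition 1.** *Require the gradient bound of Assumption 3 only at the models visited at times $t\le T$, so that it is compatible with Assumption 2. Then (3) can fail if (C1) is dropped, if (C2) is replaced by the assumption printed in [1], or if realized counts are used without changing $G^{\rm DP}$. Without (C1), inequality (4) can fail even under the global Assumption 3.*

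The examples are in Appendix C.

## V. Conclusions

The strongly convex convergence bound for DP-FedAvg follows from a single recursion for the square root of the expected loss. The auxiliary minimizer, the second clipping term and the parameter $\Gamma$ are not needed. Without a gradient bound, (2) controls the loss on trajectories whose gradients stay below $B_1$. We have not estimated the contribution of the other trajectories, which lies outside the original theorem.

## Appendix

### A. Proof of Theorem 1

*1) Key lemma.* Put

$$u_t=\sqrt{\mathbb E[I_t(F(w_t)-F^*)]},\qquad x_t=\sqrt{\mathbb E[I_t\|\nabla F(w_t)\|^2]},\qquad S=1+TG^{\rm DP}.$$

The $u_t$ are finite because the iterates have finite second moments and $F$ grows at most quadratically.

**Lemma 1.** *Under Assumptions 1 and 4, for $1\le t\le T$,*

$$u_{t+1}^2\le u_t^2-\frac{\alpha_tC}{B_1}x_t^2+\alpha_tCGx_t+\frac L2\alpha_t^2C^2S. \tag{5}$$

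*2) Complete proof of Theorem 1.* The function $F$ inherits the inequalities of Assumptions 1 and 2. Minimizing both sides of each over $w$ gives $2\mu(F-F^*)\le\|\nabla F\|^2\le2L(F-F^*)$. Thus $x_t^2\ge2\mu u_t^2$ and $x_t\le\sqrt{2L}\,u_t$.

Insert these bounds into (5), write $m=\gamma+t$, and use $\beta C\mu/B_1\ge1$:

$$\begin{aligned}m^2u_{t+1}^2&\le m(m-2)u_t^2+2m\,aGu_t+a^2S\\&=\big((m-1)u_t+aG\big)^2-(u_t-aG)^2+a^2S .\end{aligned}$$

So $y_t=(\gamma+t)u_{t+1}$ satisfies

$$y_t^2\le(y_{t-1}+aG)^2+a^2S. \tag{6}$$

Let $\rho_t=\sqrt{y_0^2+ta^2S}$. We claim that $y_t\le taG+\rho_t$. This holds at $t=0$. If it holds at $t-1$, then (6) gives

$$y_t^2\le(taG+\rho_{t-1})^2+a^2S=(taG)^2+2taG\rho_{t-1}+\rho_t^2\le(taG+\rho_t)^2 .$$

The case $t=T$ yields (2), because $y_0^2\le\gamma^2(F(w_1)-F^*)$ and $I_{T+1}=I_T$.

For part (b), note that $\gamma^2(F(w_1)-F^*)+a^2T\le(\gamma+T)Z^2$. The right side of (2) is therefore at most

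$$\frac Z{\sqrt{\gamma+T}}+\frac{aT}{\gamma+T}\big[G+\sqrt{G^{\rm DP}}\big],$$

which is at most the right side of (3), term by term. $\blacksquare$

*3) Proof of Lemma 1.* Given the selections, the minibatches and the past, the $M$ noise vectors at step $t$ are independent and centered. Hence $\mathbb E_t[n_t]=0$ and

$$\mathbb E\|g_t+n_t\|^2\le C^2+\frac DM\sum_kp_k^{\rm s}\sigma_k^2=C^2S. \tag{7}$$

By the definition of $q_t$, we have $\operatorname{clip}(\nabla F(w_t))=\sum_k\frac{p_k^{\rm u}}{|\mathcal M_k|}\sum_{d\in\mathcal M_k}q_t(d)c_t(d)$. Therefore

$$\begin{aligned}\mathbb E_t[g_t]-\operatorname{clip}(\nabla F(w_t))={}&\Big(\mathbb E_t[g_t]-\sum_kp_k^{\rm s}h_{k,t}\Big)+\sum_k(p_k^{\rm s}-p_k^{\rm u})h_{k,t}\\&+\sum_k\frac{p_k^{\rm u}}{|\mathcal M_k|}\sum_{d\in\mathcal M_k}(1-q_t(d))c_t(d).\end{aligned}$$

The vectors $c_t(d)$ and $h_{k,t}$ have norm at most $C$. So the difference above has norm at most $B_2+C\|p^{\rm s}-p^{\rm u}\|_1+C\|\Delta_t\|_1\le CG$.

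When $I_t=1$, we have $\max\{1,\|\nabla F(w_t)\|/C\}\le B_1/C$, and hence

$$\nabla F(w_t)^\top\mathbb E_t[g_t+n_t]\ge\frac C{B_1}\|\nabla F(w_t)\|^2-CG\|\nabla F(w_t)\|. \tag{8}$$

Smoothness and (1) give

$$F(w_{t+1})-F^*\le F(w_t)-F^*-\alpha_t\nabla F(w_t)^\top(g_t+n_t)+\frac L2\alpha_t^2\|g_t+n_t\|^2 .$$

Multiply by $I_t$, which is a function of $w_1,\dots,w_t$, and take expectations. The left side is at least $u_{t+1}^2$, because $I_t\ge I_{t+1}$. On the right, apply (7), (8) and $\mathbb E[I_t\|\nabla F(w_t)\|]\le x_t$. This gives (5). $\blacksquare$

### B. Proof of Theorem 2

Here every $I_t$ equals $1$. Let $X$ be the left side of (4), so that $\frac1T\sum_tx_t\le X$, and let $R=(u_1^2+LB_1^2/2)/\sqrt T$. Summing (5) over $t$ and dividing by $\sqrt T$ gives

$$X^2-B_1GX\le R+\tfrac12LB_1^2\sqrt T\,G^{\rm DP}.$$

Equivalently,

$$\big(X-\tfrac12B_1G\big)^2\le\tfrac14B_1^2\big(G^2+2L\sqrt T\,G^{\rm DP}\big)+R .$$

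Taking square roots and using $\sqrt{r+s}\le\sqrt r+\sqrt s$ yields (4). $\blacksquare$

### C. Proof of Proposition 1

In all three examples, each client has one sample, $p^{\rm s}=p^{\rm u}$, and $D=M=L=\mu=\gamma=1$. No gradient is clipped at times $t\le T$, and the version of Assumption 4 under consideration holds with $B_2=0$. Thus $G=G^{\rm b,clip}=0$.

*Without (C1).* Take one client with loss $w^2/2$ and $V_1=0$. Let $w_1=B_1=T^l=1$, $C=100$, $\beta=1/50$ and $T=99$, so that $\beta>B_1/(C\mu)$. Then $w_{t+1}=(1-\alpha_t)w_t$ and $\sum_t\alpha_t<0.1$, so all iterates lie in $(0.9,1]$. The left side of (3) exceeds $0.6$. For $\Gamma=1$ we have $Z^2=24.8$, so the right side is below $0.5$.

For (4), replace the loss outside $[-1,1]$ by $|w|-1/2$. Assumptions 1 and 3 then hold globally. The stepsize of Theorem 2 again has $\sum_t\alpha_t<0.1$. The left side of (4) exceeds $0.9$, while the right side is $99^{-1/4}<0.4$.

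*Without (C2).* The assumption printed in [1] bounds

$$\Big\|\frac1N\sum_k\big(\nabla f_k(\tilde w_t)-\nabla f_k(\bar w_{k,t})\big)\Big\|,$$

where the $\bar w_{k,t}$ are the local models and $\tilde w_t=\sum_kp_k^{\rm s}\bar w_{k,t}$. For two clients with losses $(w\pm1)^2/2$, this quantity is identically zero.

Take $V_k=0$, $w_1=0$, $C=B_1=\beta=2$, and a single round of $T$ local steps. Since $\alpha_1=1$, the selected client moves to its own minimizer and stays there. Hence $F(w_{T+1})-F^*=1/2$ for every $T$. For fixed $\Gamma$, the right side of (3) tends to $0$ as $T\to\infty$.

*Without (C3).* Take nine clients with loss $w^2/2$ and budgets chosen so that $V_k=9$. Then $G^{\rm DP}=1$. Let $w_1=0$, $T=C=B_1=1$ and $\beta=2$. The selected client has realized count $1$, so $w_2\sim\mathcal N(0,9)$. The left side of (3) is $3/\sqrt2$, while the right side tends to $2/\sqrt2$ as $\Gamma\to0$. $\blacksquare$
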